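\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title[Series ridge regression on smooth regions]{The exact uniform rate of spline and wavelet ridge regression on smooth sampling regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the best uniform convergence rate of spline and wavelet series ridge estimators of a spatial trend when the sampling region is a dilation of a bounded set in $\R^d$, $d\ge2$, with $C^2$ boundary. We work with Gaussian errors, random sites whose density is bounded above and below, and tensor-product bases on an equally spaced cubic grid. On a rectangle of volume $A_n$, these estimators are known to reach Stone's rate $(\log n/A_n)^{r/(2r+d)}$ for $r$-smooth trends. We show that on every smooth region their best rate is instead
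\[
(\log n/A_n)^{r/(2r+d+r/\alpha)},\qquad 0<r<\alpha .
\]
Here $\alpha$ is the degree of the spline or, for wavelets, an exponent computed from the two end coefficients of the filter. The lower bound holds for one fixed trend and allows data-driven tuning. It covers every penalty that is nondecreasing in the absolute values of the B-spline or scaling-function coefficients. The ridge penalty attains the bound, while unpenalized least squares is slower by a power of $A_n$. The upper bound rests on a sup-norm bound for the ridge smoother that holds even though the Gram matrix is nearly singular.
\end{abstract}

\maketitle

\section{Introduction}

Spatial data are usually collected over a region, such as a city, a lake or a forest, that is not a rectangle. A common way to estimate a trend on such a region is to enclose it in a box, take a tensor-product basis on the box, and add a ridge penalty to keep the least squares problem well posed.

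Kurisu and Matsuda (2024) develop the asymptotic theory of this estimator when the sites fill the box. Their Theorem 2.1 shows that, under suitable conditions, spline and wavelet ridge estimators of an $r$-smooth trend converge uniformly at the rate of Stone (1982), with the volume $A_n$ of the box in place of the sample size. The convergence holds up to the boundary, which they point out as an advantage over kernel estimators. The sampling design of Lahiri (2003) on which they build allows regions of general shape, and their own data occupy 5,975 one-kilometre meshes of a rectangle of 7,548 km$^2$. It is therefore natural to ask whether the theorem extends to other regions.

We show that it extends to no region with a $C^2$ boundary, and we find the rate that replaces it. Throughout, $d\ge2$, the errors are Gaussian, and the grid is equally spaced with the same mesh in every coordinate. Write
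\begin{equation}\label{eq:rho}
\rho_n(\theta)=\left(\frac{\log n}{A_n}\right)^{\frac{r}{2r+d+\theta}},\qquad \theta\ge0,
\end{equation}
so that $\rho_n(0)$ is Stone's rate. The best rate of the ridge estimator is $\rho_n(r/\alpha)$, where $\alpha$, assumed larger than $r$, is the smaller of the orders at which the univariate basis function vanishes at the two ends of its support.

Earlier proofs of the optimal uniform rate for splines and wavelets need a basis that is well conditioned under the design; see Huang (2003), Belloni et al.\ (2015) and Chen and Christensen (2015). The preprint arXiv:2612.09358 shows that ridge estimators on global polynomial sieves are suboptimal in the sup norm because of boundary fluctuations. Our results concern the locally supported bases that are optimal on rectangles.

In numerical analysis it is well known that B-splines lose stability when a boundary cuts off most of their support; de Prenter et al.\ (2022) review this small-cut problem. M\"o{\ss}ner and Reif (2008) restore stability by normalizing and selecting B-splines, and our Lemma \ref{lem:cut} adapts their idea. H\"ollig, Reif and Wipper (2001), Davydov, Prasiswa and Reif (2014) and Burman et al.\ (2022) instead modify the spline space by extrapolating from the interior. These works concern conditioning and approximation. To our knowledge, the statistical cost of using a ridge penalty on the unmodified basis has not been determined, even for independent errors.

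We make three contributions. First, we prove the lower bound $\rho_n(r/\alpha)$. The proof uses only the sign of each first-order condition. It therefore applies at once to all penalties that shrink the coefficients towards zero, and to an oracle who tunes them knowing the trend.

Second, we prove that a ridge penalty of order $J\log n/A_n$ attains this rate, where $J$ is the order of the number of basis functions. The difficulty is to bound the sup norm of the smoother. Neighbouring basis functions can meet the region in volumes whose ratio is a power of $J$, so exponential decay of inverses of band matrices (Demko, Moss and Smith, 1984) does not suffice. We show that, locally, these volumes take at most $d+2$ orders of magnitude, and we prove a weighted bound for band matrices under this condition.

Third, we compare the ridge estimator with two alternatives. Unpenalized least squares has error at least of order $\rho_n(\theta)$ for every $\theta<d/2$. Since $r/\alpha<1\le d/2$, the penalty improves the exponent of the rate, whereas on a rectangle it is not needed. In the other direction, extrapolating the ridge fit from the interior restores Stone's rate. The loss is thus a property of the estimator and not of the estimation problem.

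Section \ref{sec:main} introduces the model and states the results. Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app:proofs} and the auxiliary lemmas in Appendix \ref{app:lemmas}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $|T|$ for the Lebesgue measure of $T$, and $\mathbf e_j$ for the $j$th coordinate vector. For a function $f$, $\|f\|_\infty=\sup_{z\in D}|f(z)|$, where $D$ is the region defined below. The positive constants $c,C$ may change from line to line. They depend on the model, the basis and fixed parameters such as $r$, $M$ and $\theta$, but not on $n$, the grid or the penalty. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For $r,M>0$, the H\"older ball $\Lambda^r(M)$ consists of the functions on $\R^d$ whose derivatives up to order $\lceil r\rceil-1$ are bounded by $M$, those of the highest order being H\"older with exponent $r-\lceil r\rceil+1$ and constant $M$.

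\section{Series trend estimators on smooth regions}\label{sec:main}

We describe the setting in Sections \ref{sec:model}--\ref{sec:dep}. Upper bounds are given in Section \ref{sec:upper}, lower bounds in Section \ref{sec:lower}, and the rates that survive from the rectangular case in Section \ref{sec:stone}.

\subsection{Spatial trend regression model}\label{sec:model}
Let $D\subset\R^d$ be a fixed set. The sampling region is $R_n=\lambda_nD$, and $A_n=\lambda_n^d$ is its volume up to a constant. At the sites $S_i=\lambda_nZ_i$, $i=1,\dots,n$, we observe
\begin{equation}\label{eq:model}
Y_i=m_0(Z_i)+U_i,\qquad U_i=\eta(Z_i)e(S_i)+\sigma_\varepsilon(Z_i)\varepsilon_i .
\end{equation}
Here $m_0$ is the trend, $e$ is a random field on $\R^d$, and the $\varepsilon_i$ are measurement errors. This is the trend model of Kurisu and Matsuda (2024) with $D$ in place of the unit cube.

\subsection{Sampling design}

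\begin{assumption}\label{ass:design}
\begin{itemize}
\item[(i)] $d\ge2$, and $D$ is the closure of a nonempty bounded open set with $C^2$ boundary.
\item[(ii)] The $Z_i$ are i.i.d.\ on $D$ with a density $g$ bounded away from zero and infinity.
\item[(iii)] $n^a\lesssim A_n\lesssim n$ for some $a>0$.
\item[(iv)] $\{Z_i\}$, $e$ and $\{\varepsilon_i\}$ are mutually independent.
\end{itemize}
\end{assumption}

Condition (i) requires neither convexity nor nonvanishing curvature. Condition (iii) includes the pure increasing domain case $A_n\asymp n$ and mixed increasing domain cases $A_n=o(n)$.

\subsection{Dependence structure}\label{sec:dep}

\begin{assumption}\label{ass:noise}
\begin{itemize}
\item[(i)] The field $e$ is measurable, stationary, centred and Gaussian. Its covariance function $\sigma_e$ is continuous, $\sigma_e(0)=1$, and $|\sigma_e(x)|\lesssim(1+\|x\|)^{-d-1}$. The $\varepsilon_i$ are i.i.d.\ standard normal. The functions $\eta,\sigma_\varepsilon\ge0$ are bounded and measurable.
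\item[(ii)] Either $\inf_D\eta>0$ and $\int\sigma_e>0$, or $A_n\asymp n$ and $\inf_D(\eta+\sigma_\varepsilon)>0$.
\end{itemize}
\end{assumption}

Condition (ii) is used only for lower bounds. Its second alternative includes ordinary regression with independent errors, where $\eta=0$ and $A_n=n$.

\subsection{Uniform convergence rates}\label{sec:upper}
We treat splines and wavelets together through their generating function.

\begin{assumption}\label{ass:basis}
The function $\phi:\R\to\R$ is continuous and vanishes outside $[0,N]$, where $N\ge2$ is an integer.
\begin{itemize}
\item[(i)] $\phi(x)=\sum_{j=0}^Na_j\phi(2x-j)$ with $a_0a_N\ne0$.
\item[(ii)] The functions $\phi(\cdot+j)$, $j=0,\dots,N-1$, are linearly independent on $[0,1]$.
\item[(iii)] $\sum_{j\in\Z}\phi(\cdot-j)=1$, and every polynomial of degree less than $r$ has the form $\sum_{j\in\Z}c_j\phi(\cdot-j)$.
\item[(iv)] $\alpha:=\min\{\alpha_0,\alpha_N\}>r$, where $\alpha_0=\log_2(1/|a_0|)$ and $\alpha_N=\log_2(1/|a_N|)$.
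\end{itemize}
\end{assumption}

We call $\alpha$ the \emph{edge exponent}. B-splines of degree greater than $r$ and Daubechies scaling functions of regularity greater than $r$ satisfy the assumption; see Section \ref{sec:ex}.

For an integer $K\ge1$ put $J=K^d$ and $\Phi_k(x)=\prod_{j=1}^d\phi(x_j-k_j)$, $k\in\Z^d$. Let $\cK$ be the set of $k$ for which $\Phi_k(K\cdot)$ is not identically zero on $D$. It has of the order of $J$ elements. The sieve consists of the functions
\[
m_{K,c}(z)=\sum_{k\in\cK}c_k\Phi_k(Kz),\qquad c\in\R^{\cK},\ z\in D.
\]
The series ridge estimator is $\hat m_{K,\varsigma}=m_{K,\hat c}$, where $\hat c$ minimizes
\begin{equation}\label{eq:ridge}
\frac Jn\sum_{i=1}^n\{Y_i-m_{K,c}(Z_i)\}^2+\varsigma\|c\|^2 .
\end{equation}
This is the estimator of Kurisu and Matsuda (2024) for the normalized basis $J^{1/2}\Phi_k(K\cdot)$ and penalty level $\varsigma>0$. Let $P_{K,\varsigma}f$ be the same fit computed from the responses $f(Z_i)$.

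\begin{proposition}\label{prp:upper}
Suppose that Assumptions \ref{ass:design}, \ref{ass:noise}(i) and \ref{ass:basis} hold. Let $K$ and $\varsigma=v^{2\alpha+1}$ be deterministic sequences with $v\le1$, $Kv\to\infty$, and $A_nv/J\ge n^{c_0}$ for some $c_0>0$ and all large $n$. On events that do not depend on $m_0$ and have probability tending to one, the following hold for all bounded $f$ and all $m_0\in\Lambda^r(M)$:
\begin{align}
\|P_{K,\varsigma}f\|_\infty&\le C\|f\|_\infty,\label{eq:leb}\\
\|\hat m_{K,\varsigma}-m_0\|_\infty&\le C\left(K^{-r}+v^\alpha+\sqrt{\frac{J\log n}{A_nv}}\right),\label{eq:sup}\\
\sup_{z\in D:\ \dist(z,\partial D)\ge N\sqrt d/K}|\hat m_{K,\varsigma}(z)-m_0(z)|&\le C\left(K^{-r}+\sqrt\varsigma+\sqrt{\frac{J\log n}{A_n}}\right).\label{eq:int}
\end{align}
Moreover, $\|\hat m_{K,\varsigma}-m_0\|_{L^2(D)}=O_p(K^{-r}+\sqrt\varsigma+\sqrt{J/A_n})$ uniformly over $\Lambda^r(M)$.
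\end{proposition}

The number $v$ has a geometric meaning. A basis function whose support meets $D$ in a fraction $v$ of a grid cell has height $O(v^\alpha)$ on $D$. Its diagonal Gram entry is then $O(v^{2\alpha+1})=O(\varsigma)$. Thus the penalty suppresses the functions with fractions below $v$, which costs a bias $v^\alpha$. The coefficients of the functions just above the threshold must be estimated from a fraction $v$ of the data in a cell, which gives the last term of \eqref{eq:sup}. Balancing the three terms gives the next result.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{ass:design}, \ref{ass:noise}(i) and \ref{ass:basis} hold. Let
\[
K\asymp(A_n/\log n)^{1/(2r+d+r/\alpha)},\qquad \varsigma\asymp J\log n/A_n .
\]
Then there is a constant $C$ such that
\[
\sup_{m_0\in\Lambda^r(M)}\Prob\left(\|\hat m_{K,\varsigma}-m_0\|_\infty>C\rho_n(r/\alpha)\right)\to0 .
\]
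\end{theorem}

\subsection{Lower bounds for spline and wavelet estimators}\label{sec:lower}
Call $m_{K,c}$ a \emph{shrinkage fit} if
\begin{equation}\label{eq:sign}
c_k\sum_{i=1}^n\Phi_k(KZ_i)\{Y_i-m_{K,c}(Z_i)\}\ge0\qquad\text{for all }k\in\cK .
\end{equation}
To see what this class contains, replace $\varsigma\|c\|^2$ in \eqref{eq:ridge} by any penalty with values in $[0,\infty]$ that is finite at zero and is a nondecreasing function of each $|c_k|$. Every minimizer satisfies \eqref{eq:sign}. Indeed, if \eqref{eq:sign} failed at $k$, moving $c_k$ slightly towards zero would reduce the sum of squares without increasing the penalty. The class therefore contains ridge fits with arbitrary coefficient-specific weights, the lasso, the elastic net, best subset selection and all least squares solutions. The penalty may depend on the data.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{ass:design}, \ref{ass:noise} and \ref{ass:basis} hold. There is a function $m_*\in\Lambda^r(M)$, not depending on $n$, for which the following hold when $m_0=m_*$.
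\begin{itemize}
\item[(i)] There is $c_*>0$ such that, with probability tending to one, every shrinkage fit with $1\le K\le n$ satisfies
\[
\|m_{K,c}-m_*\|_\infty\ge c_*\rho_n(r/\alpha).
\]
\item[(ii)] For each $\theta\in(0,d/2)$ there is $c_*>0$ such that, with probability tending to one, every unpenalized least squares fit with $1\le K\le n$ satisfies $\|m_{K,c}-m_*\|_\infty\ge c_*\rho_n(\theta)$.
\end{itemize}
\end{theorem}

The range $K\le n$ permits of the order of $n^d$ basis functions, far more than the sample size. Theorems \ref{thm:upper} and \ref{thm:lower}(i) identify the rate, including its logarithmic factor. For $m_0=m_*$, with probability tending to one,
\[
c\,\rho_n(r/\alpha)\le\inf_{K\le n,\ \varsigma>0}\|\hat m_{K,\varsigma}-m_*\|_\infty\le C\rho_n(r/\alpha),
\]
and no other shrinkage fit improves on the ridge fit by more than a constant factor.

\subsection{$L^2$ rates and a boundary correction}\label{sec:stone}
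Put $h=N\sqrt d/K$ and $p=\lceil r\rceil$. For $z\in D$ with $\dist(z,\partial D)<h$, let $\nu(z)$ be the inward unit normal at the nearest boundary point, and set
\[
\tilde m(z)=\sum_{j=1}^{p}(-1)^{j+1}\binom pj\hat m_{K,\varsigma}(z+jh\nu(z)).
\]
This is well defined for large $K$. At the other points of $D$ set $\tilde m=\hat m_{K,\varsigma}$. The correction is a simple version of the extrapolation idea of H\"ollig, Reif and Wipper (2001).

\begin{corollary}\label{cor:stone}
Suppose that Assumptions \ref{ass:design}, \ref{ass:noise}(i) and \ref{ass:basis} hold, and let $\varsigma=K^{-2r}$. The following hold uniformly over $\Lambda^r(M)$.
\begin{itemize}
\item[(i)] If $K\asymp A_n^{1/(2r+d)}$, then $\|\hat m_{K,\varsigma}-m_0\|_{L^2(D)}=O_p(A_n^{-r/(2r+d)})$.
\item[(ii)] If $K\asymp(A_n/\log n)^{1/(2r+d)}$, then $\|\tilde m-m_0\|_\infty=O_p(\rho_n(0))$.
\end{itemize}
\end{corollary}

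Thus, in our setting, the $L^2$ rate of Kurisu and Matsuda (2024) carries over to smooth regions for the ridge estimator itself. Their uniform rate carries over only after the estimator is changed.

\section{Examples}\label{sec:ex}

\subsection{Splines}
The cardinal B-spline of degree $\varrho\ge1$ has $N=\varrho+1$ and $a_j=2^{-\varrho}\binom{\varrho+1}{j}$, so $\alpha=\varrho$. Conditions (ii) and (iii) of Assumption \ref{ass:basis} are classical (de Boor, 2001), and the assumption holds for all $r<\varrho$. If $D\subset(0,1)^d$ and $K$ is large, the boundary B-splines of the unit cube vanish on $D$. Then \eqref{eq:ridge} is the ridge estimator for the usual equally spaced spline basis of the cube.

For bicubic splines on a disc and $r=2$, the exponent of $\log n/A_n$ is $1/3$ for the corrected estimator and exactly $3/10$ for the best ridge estimator. It is at most $2/7$ without a penalty.

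\subsection{Wavelets}
Let $\phi$ be a Daubechies scaling function and let $K$ be a power of two. Condition (ii) is due to Meyer (1991). If $\phi$ has H\"older regularity $\varrho>r$, then Condition (iii) holds (Daubechies, 1992). Moreover, $\phi$ vanishes to order $\varrho$ at both ends of its support, so $\alpha\ge\varrho$ by \eqref{eq:self} below. For example, the extremal-phase filter with four vanishing moments has larger end coefficient approximately $0.3258$, and $\alpha\approx1.62$.

The ridge penalty is invariant under orthogonal changes of basis. Hence, for $D\subset(0,1)^d$ and large $K$, \eqref{eq:ridge} is also the ridge estimator for the orthonormal wavelet basis of Cohen, Daubechies and Vial (1993). Level-dependent penalties and thresholding of wavelet coefficients need not satisfy \eqref{eq:sign}, and Theorem \ref{thm:lower} makes no claim about them.

\subsection{Moving average random fields}
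Let $e$ be the Gaussian moving average with kernel $r_0\exp(-r_1\|x\|)$, $r_1>0$, scaled to unit variance. This is case (a) of Proposition 3.1 in Kurisu and Matsuda (2024). Its covariance is proportional to the convolution of the kernel with itself, so it is continuous, positive and exponentially decreasing. It therefore meets the conditions on $e$ in Assumption \ref{ass:noise}.

\section{Conclusion}\label{sec:conc}

For Gaussian errors and equally spaced cubic grids, the best uniform rate of spline and wavelet ridge estimators on any $C^2$ region in dimension $d\ge2$ is $\rho_n(r/\alpha)$ when $r<\alpha$. The boundary adds $r/\alpha$ to the dimension in Stone's exponent, so raising the degree of the spline improves the rate even when the degree already exceeds the smoothness of the trend. We have not treated non-Gaussian errors, unequal meshes or boundaries with corners. The distribution of the errors enters only through the bound \eqref{eq:noise} and Lemmas \ref{lem:var} and \ref{lem:ext}.

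\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:proofs}

In both appendices $n$ is large. An event is \emph{overwhelmingly likely} if its complement has probability $O(n^{-p})$ for every $p$, uniformly over the objects under discussion. An intersection of polynomially many such events is again overwhelmingly likely.

We often work in grid units. Put $\Omega=KD$, $X_i=KZ_i$, and
\[
T_k=k+[0,N]^d,\quad T_k^+=k+[-1,N+1]^d,\quad v_k=|T_k\cap\Omega|,\quad s_k=\sup_\Omega|\Phi_k| .
\]
A function $\tilde\Phi_k$ is \emph{dual} to $\Phi_k$ if $\int\tilde\Phi_k\Phi_l=1\{k=l\}$ for all $l\in\Z^d$. We use the same term in one dimension. By Assumption \ref{ass:basis}(ii), on each interval $[j,j+1]\subset[0,N]$, $j\in\Z$, there is a bounded function dual to $\phi$. Let $\chi$ be the one on $[0,1]$. Then $\chi_k(x)=\prod_j\chi(x_j-k_j)$ is dual to $\Phi_k$ and is supported in $T_k$.

For a bounded function $f$ on $D$ define
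\[
\xi(f)=\frac1n\sum_{i=1}^nf(Z_i)U_i,\qquad \tau(f)^2=\Var(\xi(f)\mid Z_1,\dots,Z_n).
\]
Given the sites, $\xi$ is a centred Gaussian process.

\subsection{Proof of Proposition \ref{prp:upper}}
Define
\[
\bar v_k=\max\{v_k,v\},\qquad \pi_k=\bar v_k^{1/2},\qquad w_k^2=s_k^2v_k+\varsigma,\qquad W=\diag(w_k).
\]
Let $\hat G_{kl}=(J/n)\sum_i\Phi_k(X_i)\Phi_l(X_i)$ and $B=W^{-1}(\hat G+\varsigma I)W^{-1}$. The matrix $G=\E\hat G$ has entries $\int_\Omega\Phi_k(x)\Phi_l(x)g(x/K)\,dx$. In Step 1 we show that $\E B$ is well conditioned. In Step 2 we bound $B^{-1}$, and in Step 3 we bound the error.

(Step 1) Since $Kv\to\infty$, we may assume $v\ge C_0/K$, with $C_0$ as in Lemma \ref{lem:cut}. If $v_k<v$, part (i) of that lemma gives $s_k^2v\lesssim v^{2\alpha+1}=\varsigma$. Hence $w_k^2\lesssim\varsigma$ for these $k$, and
\begin{equation}\label{eq:sw}
s_k\pi_k\lesssim w_k\qquad\text{for all }k\in\cK .
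\end{equation}
Let $F=\sum_kc_k\Phi_k$. If $v_k\ge v$, then part (ii) of the lemma and the Cauchy--Schwarz inequality give $s_k^2v_kc_k^2\lesssim\int_{\Omega\cap T_k^+}F^2$. The sets $T_k^+$ have bounded overlap, so
\[
\|Wc\|^2\lesssim\int_\Omega F^2+\varsigma\|c\|^2\lesssim c'(G+\varsigma I)c .
\]
Thus the smallest eigenvalue of $\E B$ is bounded away from zero. Also $G_{kk}\lesssim w_k^2$. The band matrix $W^{-1}GW^{-1}$ therefore has bounded entries and bounded norm.

(Step 2) Let $y_i=W^{-1}(\Phi_k(X_i))_{k\in\cK}$. At most $N^d$ of its entries are nonzero, so $\|y_i\|^2\lesssim1/v$ by \eqref{eq:sw}. We have $B-\E B=\sum_i\Theta_i$ with $\Theta_i=(J/n)(y_iy_i'-\E y_iy_i')$, and
\[
\|\Theta_i\|\lesssim\frac J{nv},\qquad \Big\|\sum_i\E\Theta_i^2\Big\|\lesssim\frac J{nv}\|W^{-1}GW^{-1}\|\lesssim\frac J{nv}\lesssim n^{-c_0}.
\]
By Lemma \ref{lem:quoted}(i) and the binomial Chernoff bound, it is overwhelmingly likely that
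\begin{equation}\label{eq:good}
\lambda_{\min}(B)\ge c\qquad\text{and}\qquad \frac Jn\#\{i:X_i\in T_k\}\le C\bar v_k\ \text{ for all }k\in\cK .
\end{equation}
On this event $|\hat G_{kl}|\lesssim s_ks_l\min\{\bar v_k,\bar v_l\}$, and \eqref{eq:sw} gives $|B_{kl}|\lesssim\min\{\pi_k/\pi_l,\pi_l/\pi_k\}$. In particular $\|B\|\lesssim1$. Lemmas \ref{lem:scales} and \ref{lem:band} now yield
\begin{equation}\label{eq:rows}
\sum_l|(B^{-1})_{kl}|\lesssim1,\qquad \sum_l|(B^{-1})_{kl}|\pi_l\lesssim\pi_k .
\end{equation}

(Step 3) Suppose that a vector $b$ satisfies $|b_l|\le w_l(\beta_1\pi_l+\beta_2)$ for all $l$. Since $(\hat G+\varsigma I)^{-1}=W^{-1}B^{-1}W^{-1}$, it follows from \eqref{eq:sw} and \eqref{eq:rows} that
\begin{equation}\label{eq:key}
s_k\big|\{(\hat G+\varsigma I)^{-1}b\}_k\big|\lesssim\beta_1+\beta_2/\pi_k .
\end{equation}
For bounded $f$ put $b_l(f)=(J/n)\sum_i\Phi_l(X_i)f(Z_i)$. By \eqref{eq:good} and \eqref{eq:sw},
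\[
|b_l(f)|\lesssim s_l\bar v_l\|f\|_\infty\lesssim w_l\pi_l\|f\|_\infty .
\]
At most $N^d$ basis functions are nonzero at any point, so \eqref{eq:key} with $\beta_2=0$ proves \eqref{eq:leb}.

Next let $c_k^\circ=\int\chi_k(x)m_0(x/K)\,dx$ and $m^\circ=m_{K,c^\circ}$. Then $|c^\circ_k|\lesssim1$. The map $m_0\mapsto m^\circ$ is local and bounded, and it reproduces polynomials of degree less than $r$. Taylor's theorem gives $\|m_0-m^\circ\|_\infty\lesssim K^{-r}$. With $\xi_l=J\xi(\Phi_l(K\cdot))$, the normal equations read
\begin{equation}\label{eq:normal}
\hat c-c^\circ=(\hat G+\varsigma I)^{-1}b,\qquad b_l=b_l(m_0-m^\circ)+\xi_l-\varsigma c_l^\circ .
\end{equation}
Apply Lemma \ref{lem:var} to $\Phi_l(K\cdot)/s_l$ with $u=\bar v_l/J$. It is overwhelmingly likely that, for all $l$, the conditional standard deviation of $\xi_l$ is at most $Cs_l\pi_l\sqrt{J/A_n}\lesssim w_l\sqrt{J/A_n}$. There are $O(J)=O(n)$ indices, so the Gaussian tail bound gives
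\begin{equation}\label{eq:noise}
\max_l|\xi_l|/w_l\lesssim\sqrt{J\log n/A_n}
\end{equation}
with probability tending to one. Finally, $|\varsigma c_l^\circ|\lesssim\sqrt\varsigma\,w_l$. Therefore \eqref{eq:key} gives
\[
|\hat m_{K,\varsigma}(z)-m_0(z)|\lesssim K^{-r}+\Big(\sqrt\varsigma+\sqrt{J\log n/A_n}\Big)\max_{k\in\cK:\,Kz\in T_k}\pi_k^{-1}.
\]
Since $\pi_k\ge\sqrt v$ and $\sqrt{\varsigma/v}=v^\alpha$, this proves \eqref{eq:sup}. If $\dist(z,\partial D)\ge N\sqrt d/K$, every $T_k$ containing $Kz$ lies in $\Omega$. Then $\pi_k\ge1$, which proves \eqref{eq:int}.

For the $L^2$ bound, bounded overlap, \eqref{eq:good} and \eqref{eq:normal} give
\[
\|\hat m_{K,\varsigma}-m^\circ\|_{L^2(D)}^2\lesssim\frac{\|W(\hat c-c^\circ)\|^2}J\lesssim\frac{\|W^{-1}b\|^2}J\lesssim K^{-2r}+\varsigma+\frac1J\sum_l\frac{\xi_l^2}{w_l^2}.
\]
On the event where the variance bounds hold, the last term has conditional expectation $O(J/A_n)$. Markov's inequality completes the proof.\qed

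\subsection{Proof of Theorem \ref{thm:upper}}
Write $\rho=\rho_n(r/\alpha)$, so that $\log n/A_n=\rho^{2+d/r+1/\alpha}$. Then $K\asymp\rho^{-1/r}$, $\varsigma\asymp\rho^{2+1/\alpha}$ and $v\asymp\rho^{1/\alpha}$. Since $\alpha>r$, we have $Kv\to\infty$. Also $A_nv/J\asymp\rho^{-2}\log n$, which exceeds a positive power of $n$. Proposition \ref{prp:upper} applies, and all three terms in \eqref{eq:sup} are of order $\rho$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
Replacing $z$ by $-z$ and $\phi$ by $\phi(N-\cdot)$ if necessary, we may assume $\alpha=\alpha_0$. Take $m_*$ and $\beta$ from Lemma \ref{lem:trend}. For part (i) set $\theta=r/\alpha$, which is less than $d/2$. In both parts put
\[
\rho=\rho_n(\theta),\qquad u=\rho^{(d+\theta)/r},\qquad\text{so that}\quad \frac{\log n}{A_nu}=\rho^2 .
\]
Both $1/u$ and $A_nu$ exceed a positive power of $n$. If $K\le\rho^{-1/r}$, then every sieve function has error at least $c\rho$ by Lemma \ref{lem:trend}. It remains to treat $\rho^{-1/r}<K\le n$.

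(Step 1) For each such $K$ we construct a deterministic family $\mathcal F_K$ that satisfies the conditions of Lemma \ref{lem:ext}, with a constant $c_0$ independent of $K$. Each member is a linear combination, with nonnegative coefficients, of the functions $\Phi_k(K\cdot)$ restricted to $D$.

Suppose first that $K\le u^{-1/d}$, and set $t=Ku^{1/d}\le1$. Then
\begin{equation}\label{eq:t}
t^d\ge\rho^{\theta/r}\ge K^{-\theta}.
\end{equation}
Lemma \ref{lem:corner}, with $\gamma=\theta/d$, provides at least $cK^{1/2-\theta/d}$ indices $k$. This number exceeds a positive power of $n$. For these indices take the functions $\Phi_k(K\cdot)/(Ct^{d\alpha})$. Their supports in $D$ have volume $O((t/K)^d)=O(u)$ and mutual distance at least $1/K\ge u^{1/d}$. By \eqref{eq:corner} and Lemma \ref{lem:edge}(i), each function is bounded by one. For the same reasons, each has constant sign and modulus at least $c$ on a cube in $D$ of volume at least $cu$.

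Suppose next that $K>u^{-1/d}$. Sum $\Phi_k(K\cdot)$ over a cubic block with $N+\lceil Ku^{1/d}\rceil$ indices per side. The sum is bounded by $C$ and is supported in a cube of side $O(u^{1/d})$. By Assumption \ref{ass:basis}(iii), it equals one on a cube of side $u^{1/d}$. Fix a ball in $D$ on which $m_*=\beta$. Place at least $c/u$ such sums in this ball, with supports at mutual distance at least $u^{1/d}$, and divide them by $C$.

(Step 2) Apply Lemma \ref{lem:ext} and the Chernoff bound, and take a union bound over $K$. With probability tending to one, for every $K$ in the range there is $f\in\mathcal F_K$ such that
\begin{equation}\label{eq:bad}
\xi(f)\le-c\sqrt{u\log n/A_n}=-cu\rho,\qquad \frac1n\sum_i|f(Z_i)|\le Cu .
\end{equation}
This event does not depend on the fit. The rest of the proof is deterministic.

(Step 3) Let $\hat m=m_{K,c}$ be a fit of the kind considered, and suppose that $\|\hat m-m_*\|_\infty<c_*\rho$. We claim that, if $c_*$ is small enough,
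\begin{equation}\label{eq:score}
\frac1n\sum_if(Z_i)\{Y_i-\hat m(Z_i)\}\ge0\qquad\text{for all }f\in\mathcal F_K .
\end{equation}
In part (ii) the left side is zero by the normal equations. In part (i), by \eqref{eq:sign}, it suffices to show that $c_k>0$ for every index $k$ used in Step 1.

For an index of the first construction, \eqref{eq:corner} and Lemma \ref{lem:edge}(ii) give a tensor-product dual function $\tilde\Phi_k$, supported in $\Omega\cap T_k^+$, with $\int|\tilde\Phi_k|\lesssim t^{-d\alpha}$. Its support is within a bounded distance of $\partial\Omega$, so there $m_*(x/K)=\beta=\sum_l\beta\Phi_l(x)$. By \eqref{eq:t} and $\theta=r/\alpha$, we have $t^{d\alpha}\ge\rho$. Hence
\[
|c_k-\beta|=\left|\int\tilde\Phi_k(x)\{\hat m(x/K)-m_*(x/K)\}\,dx\right|\le Ct^{-d\alpha}c_*\rho\le Cc_* .
\]
For an index of the second construction, the same calculation with $\chi_k$ gives $|c_k-\beta|\le Cc_*\rho$. In both cases $c_k>0$ for small $c_*$, which proves \eqref{eq:score}.

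For the function in \eqref{eq:bad}, we now obtain
\[
0\le\xi(f)+\frac1n\sum_if(Z_i)\{m_*(Z_i)-\hat m(Z_i)\}\le-cu\rho+Cc_*u\rho .
\]
This is impossible when $c_*<c/C$.\qed

\subsection{Proof of Corollary \ref{cor:stone}}
Here $v=K^{-2r/(2\alpha+1)}$. Thus $Kv\to\infty$, and $A_nv/J\gtrsim K^{2r}v$ exceeds a positive power of $n$. Proposition \ref{prp:upper} applies and gives (i). For (ii), the points $z+jh\nu(z)$, $1\le j\le p$, lie in $D$ at distance at least $h$ from $\partial D$ when $K$ is large. By \eqref{eq:int}, the error of $\hat m_{K,\varsigma}$ at all points at that distance is $O_p(\rho_n(0))$ uniformly. The remaining error of $\tilde m(z)$ is a $p$th difference of $m_0$ with step $h$. This difference annihilates the Taylor polynomial of degree $p-1$, so it is $O(K^{-r})$.\qed

\section{Auxiliary lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:edge}
Let $0<t\le1$.
\begin{itemize}
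\item[(i)] We have $|\phi(x)|\lesssim x^{\alpha_0}$ for $x\ge0$. On a subinterval of $[0,t]$ of length at least $ct$, the function $\phi$ has constant sign and $|\phi|\ge ct^{\alpha_0}$.
\item[(ii)] There is a function $\tilde\phi_t$, dual to $\phi$ and supported in $[-1,t]$, with $\int|\tilde\phi_t|\lesssim t^{-\alpha_0}$ and $\int\tilde\phi_t^2\lesssim t^{-2\alpha_0-1}$.
\end{itemize}
The same statements hold for $\phi(N-\cdot)$ with $\alpha_N$ in place of $\alpha_0$.
\end{lemma}

\begin{proof}
For $x\le1/2$ only the term $j=0$ contributes to the refinement equation. By iteration,
\begin{equation}\label{eq:self}
\phi(2^{-p}x)=a_0^p\phi(x),\qquad 0\le x\le1,\ p=0,1,\dots
\end{equation}
The function $\phi$ is continuous and, by Assumption \ref{ass:basis}(ii), not identically zero on $[0,1]$. This proves (i), and also $\int_0^t\phi^2\asymp t^{2\alpha_0+1}$.

Let $\psi=\phi1_{[0,t]}/\int_0^t\phi^2$. It satisfies both norm bounds in (ii). For $1\le j\le N-1$, let $\psi_j$ be a bounded function on $[-1,0]$ dual to $\phi(\cdot+j)$. Put
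\[
\tilde\phi_t=\psi-\sum_{j=1}^{N-1}\left(\int\psi\,\phi(\cdot+j)\right)\psi_j .
\]
The only translates that are nonzero on $[0,t]$ are $\phi(\cdot+j)$, $0\le j<N$. Hence $\tilde\phi_t$ is dual to $\phi$. The coefficients in the sum are $O(t^{-\alpha_0})$, which proves (ii). Finally, $\phi(N-\cdot)$ satisfies Assumption \ref{ass:basis} with the reversed filter.
\end{proof}

Let $\delta$ be the signed distance to $\partial\Omega$, positive inside $\Omega$. The signed distance to a compact $C^2$ boundary is $C^2$ near that boundary (Gilbarg and Trudinger, 2001, Lemma 14.16). By scaling,
\begin{equation}\label{eq:tube}
\|\nabla\delta\|=1\quad\text{and}\quad\|\nabla^2\delta\|\le C/K\qquad\text{on }\{|\delta|\le cK\}.
\end{equation}

\begin{lemma}\label{lem:cut}
There is a constant $C_0\ge1$ such that the following hold for large $K$ and all $k\in\cK$.
\begin{itemize}
\item[(i)] $s_k\lesssim(v_k+1/K)^\alpha$.
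\item[(ii)] If $v_k\ge C_0/K$, there is a function $\tilde\Phi_k$, dual to $\Phi_k$ and supported in $\Omega\cap T_k^+$, with $\int\tilde\Phi_k^2\lesssim1/(s_k^2v_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $T_k\subset\Omega$, then $v_k=N^d$ and we take $\tilde\Phi_k=\chi_k$. Otherwise $T_k$ meets $\partial\Omega$, and we call $k$ a \emph{cut} index. Let $\nu_k=\nabla\delta(k)$, let $x_k^*$ be a vertex of $T_k$ maximizing $\nu_k'x$, and put $\delta_k=\delta(x_k^*)$. Choose coordinates $y_j=\pm(x_j-x^*_{k,j})$ in which $T_k=[0,N]^d$. Each factor of $\Phi_k$ is then $\phi(y_j)$ or $\phi(N-y_j)$, with corresponding exponent $\alpha_{(j)}\in\{\alpha_0,\alpha_N\}$. By \eqref{eq:tube},
\begin{equation}\label{eq:flat}
\Big|\delta(x)-\delta_k+\sum_j|\nu_{k,j}|y_j\Big|\le C_1/K\qquad\text{on }T_k^+ .
\end{equation}
In particular $\delta_k\ge-C_1/K$, because $T_k$ meets $\Omega$. Define
\[
\bar\delta_k=\max\{\delta_k,2C_1/K\},\qquad t_{k,j}=\frac{\bar\delta_k}{\max\{\bar\delta_k,|\nu_{k,j}|\}},\qquad V_k=\prod_jt_{k,j}.
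\]
On $T_k\cap\Omega$ we have $|\nu_{k,j}|y_j\le2\bar\delta_k$, so $0\le y_j\le Nt_{k,j}$. By Lemma \ref{lem:edge}(i),
\begin{equation}\label{eq:vs}
v_k\lesssim V_k,\qquad s_k\lesssim\prod_jt_{k,j}^{\alpha_{(j)}}\le V_k^\alpha .
\end{equation}

If $\delta_k\le2C_1/K$, then $V_k\lesssim1/K$, because some $|\nu_{k,j}|$ is at least $d^{-1/2}$. Choose $C_0$ so that $v_k<C_0/K$ in this case. If $\delta_k>2C_1/K$, then \eqref{eq:flat} shows that the box $\prod_j[-1,t_{k,j}/(2d)]$ lies in $\Omega$, so $v_k\gtrsim V_k$. In both cases
\begin{equation}\label{eq:vV}
v_k+1/K\asymp V_k+1/K ,
\end{equation}
and (i) follows. In the second case Lemma \ref{lem:edge}(ii) gives a tensor-product dual function supported in the box. Its squared $L^2$ norm is at most $C\prod_jt_{k,j}^{-2\alpha_{(j)}-1}$, which is $O(1/(s_k^2v_k))$ by \eqref{eq:vs}.
\end{proof}

We say that positive weights $(\pi_k)_{k\in\cK}$ have \emph{few scales} if there is a constant $C$ with the following property. For every $k\in\cK$ and $L\ge2$, there are numbers $\pi_l'$, taking at most $d+2$ distinct values, such that
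\[
(CL^C)^{-1}\le\pi_l'/\pi_l\le CL^C\qquad\text{for all }l\in\cK\text{ with }\max_j|l_j-k_j|\le L .
\]

\begin{lemma}\label{lem:scales}
For large $K$ and $1/K\le v\le1$, the weights $\pi_k=\max\{v_k,v\}^{1/2}$ have few scales, with a constant independent of $K$ and $v$.
\end{lemma}

\begin{proof}
Fix $k$ and $L$, and write $x\approx y$ if $x/y$ and $y/x$ are at most $CL^C$. If $L\ge\sqrt K$, then $\pi_l\approx1$ for all $l$. Suppose $L<\sqrt K$. Indices that are not cut have $\pi_l\asymp1$, so it suffices to find $d+1$ values for the cut indices $l$ in the given neighbourhood of $k$.

If there are any such indices, choose $x_0\in\partial\Omega$ within distance $CL$ of all of them. Put $\nu=\nabla\delta(x_0)$ and $\ell(x)=\nu'(x-x_0)$. In the notation of the preceding proof, \eqref{eq:tube} gives
\[
|\delta_l-\ell(x_l^*)|\lesssim L^2/K,\qquad \|\nu_l-\nu\|\lesssim L/K .
\]
Let $u_l=|\ell(x_l^*)|+1/K$. Then $\bar\delta_l\asymp|\delta_l|+1/K\approx u_l$ and $t_{l,j}\approx u_l/(u_l+|\nu_j|)$. By \eqref{eq:vV},
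\[
\pi_l^2\approx F(u_l),\qquad F(u)=\max\Big\{v,\prod_j\frac u{u+|\nu_j|}\Big\}.
\]
Since $u\approx u'$ implies $F(u)\approx F(u')$, it remains to group the numbers $|\ell(x_l^*)|$.

The points $x_l^*$ belong to $\Z^d$. After an integer translation their coordinates are $O(L)$. List them in nondecreasing order of $|\ell|$. Select a point $x$ whenever $(1,x)\in\Z^{d+1}$ is linearly independent of the vectors of the earlier points. At most $d+1$ points are selected.

Let $x$ be any point of the list, and let $x^{(1)},\dots,x^{(p)}$ be the points selected up to and including its position. Then $(1,x)=\sum_{i\le p}b_i(1,x^{(i)})$. A nonzero integer determinant has modulus at least one, so Cramer's rule gives $|b_i|\lesssim L^{d+1}$. The function $\ell(x)$ is linear in $(1,x)$. Hence
\[
|\ell(x^{(p)})|\le|\ell(x)|\lesssim L^{d+1}|\ell(x^{(p)})| .
\]
Thus every $u_l$ is related by $\approx$ to one of at most $d+1$ numbers.
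\end{proof}

\begin{lemma}\label{lem:band}
Let $B$ be a symmetric matrix indexed by $\cK$, with $B_{kl}=0$ when $\max_j|k_j-l_j|>N$. Suppose that its eigenvalues lie in $[c_1,C_2]$ with $c_1>0$, and that $|B_{kl}|\le C_2\pi_k/\pi_l$ for weights with few scales. Then \eqref{eq:rows} holds, with constants depending only on $d$, $N$, $c_1$, $C_2$ and the constant of the weights.
\end{lemma}

\begin{proof}
We may assume $c_1<C_2$. Put $R=I-B/C_2$ and $q=1-c_1/C_2$. Then $\|R\|\le q<1$, $|R_{kl}|\le2\pi_k/\pi_l$, and $B^{-1}=C_2^{-1}\sum_{p\ge0}R^p$. A row of $R^p$ has at most $(2pN+1)^d$ nonzero entries, each bounded by $q^p$. This gives the first bound in \eqref{eq:rows}. For the second it suffices to show that
\begin{equation}\label{eq:power}
|(R^p)_{kl}|\pi_l\le Cp^Cq^p\pi_k,\qquad p\ge1 .
\end{equation}

Fix $k$ and $p$, and put $L=pN$. Replace $R$ by its principal submatrix on $\{l:\max_j|l_j-k_j|\le L\}$. This does not increase its norm, and it does not change the nonzero entries in row $k$ of $R^p$. Let $\pi'$ be as in the definition of few scales, with distinct values $u_1<\dots<u_{i_0}$, where $i_0\le d+2$. Set $\Pi=\diag(\pi'_l)$. Let $Q_i$ be the coordinate projection onto $\{l:\pi_l'=u_i\}$, and let $P_i=Q_1+\dots+Q_i$. The entrywise bound and the band structure give
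\[
\|P_iRQ_j\|\le Hu_i/u_j\quad(j>i),\qquad H=Cp^C .
\]
Define $y_{i,b}=q^{-b}\|P_iR^b\Pi\|/u_i$ and $y_i=\max_{0\le b\le p}y_{i,b}$. Then $y_{i,0}\le1$. From
\[
P_iR^{b+1}\Pi=(P_iRP_i)(P_iR^b\Pi)+\sum_{j>i}(P_iRQ_j)(P_jR^b\Pi)
\]
we obtain $y_{i,b+1}\le y_{i,b}+(H/q)\sum_{j>i}y_j$ for $b<p$. Hence $y_i\le1+(pH/q)\sum_{j>i}y_j$. Downward induction on $i$ gives
\[
y_i\le(1+pH/q)^{i_0-i}\le Cp^C .
\]
Taking $i$ with $u_i=\pi_k'$, we get $|(R^p)_{kl}|\pi_l'\le Cp^Cq^p\pi_k'$. This implies \eqref{eq:power}.
\end{proof}

The next lemma finds lattice points just inside the boundary by moving along an almost tangent lattice line. For a circle, this is the device behind the bound of Bambah and Chowla (1947) on gaps between sums of two squares.

\begin{lemma}\label{lem:corner}
Fix $\gamma\in(0,1/2)$. For large $K$ and all $t\in[K^{-\gamma},1]$, there are at least $ct\sqrt K$ indices $k$ such that the sets $T_k$ are at mutual distance at least one, $t/2\le\delta(k)\le t$, and
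\begin{equation}\label{eq:corner}
k+\big[-1,\,t/(4\sqrt d)\big]^d\subset\Omega,\qquad T_k\cap\Omega\subset k+\big[0,\,2\sqrt d\,t\big]^d .
\end{equation}
\end{lemma}

\begin{proof}
Let $x_0$ maximize $\sum_jx_j$ over $\Omega$, and put $\ell(x)=d^{-1/2}\sum_j(x_{0,j}-x_j)$. This is the signed distance for a half-space containing $\Omega$. Therefore $\ell-\delta\ge0$ everywhere, with equality at $x_0$. Choose $k^0\in\Z^d$ within a bounded distance of $x_0$ with $2\le\ell(k^0)\le3$. The gradient of $\ell-\delta$ vanishes at $x_0$, so \eqref{eq:tube} gives $\delta(k^0)\ge3/2$.

Let $I$ be the segment that starts at $k^0$, has direction $\mathbf e_1-\mathbf e_2$, and ends at the first zero of $\delta$. On $I$ the function $\ell$ is constant and $0\le\delta\le\ell\le3$. Starting from $x\in I$, move a distance $\sqrt K$ against the gradient of $\ell-\delta$. By \eqref{eq:tube} and nonnegativity,
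\[
0\le3-\sqrt K\,\|\nabla(\ell-\delta)(x)\|+C .
\]
Thus $\|\nabla\delta-\nabla\ell\|\lesssim K^{-1/2}$ on $I$.

Along $I$, the function $\delta$ therefore passes from at least $3/2$ to zero with Lipschitz constant $O(K^{-1/2})$. It lies in $[t/2,t]$ on a subsegment of length at least $ct\sqrt K$, and $t\sqrt K\to\infty$ uniformly in $t$. Take every $(N+1)$th lattice point $k$ of this subsegment. For these points and $y\in[-1,N]^d$,
\[
\delta(k+y)=\delta(k)-d^{-1/2}\sum_jy_j+O(K^{-1/2}).
\]
Since $K^{-1/2}=o(t)$, both inclusions in \eqref{eq:corner} follow.
\end{proof}

\begin{lemma}\label{lem:trend}
There are $m_*\in\Lambda^r(M)$ and $\beta>0$ such that $m_*=\beta$ in a neighbourhood of $\partial D$, and $\|m_{K,c}-m_*\|_\infty\gtrsim K^{-r}$ for all $K\ge1$ and all $c\in\R^{\cK}$.
\end{lemma}

\begin{proof}
Let $\omega$ be smooth with $0\le\omega\le1$, $\omega(0)=1$, and $\omega(x)=0$ for $\|x\|\ge1$. Fix an interior point $z_*$ of $D$, put $z_p=z_*+\mathbf e_1/p$, and define
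\[
m_*(z)=\beta+\beta\sum_{p\ge p_0}2^{-pr}\omega(2^p(z-z_p)).
\]
For large $p_0$ the bumps have disjoint supports, all contained in a compact subset of the interior of $D$. Their H\"older norms are uniformly bounded, so $m_*\in\Lambda^r(M)$ for small $\beta$.

After rescaling, the sieve functions on a grid cell contained in $D$ form a fixed finite-dimensional space of continuous functions on $[0,1]^d$. This space contains the constants. Choose $\vartheta\in(0,1/2)$ such that each $F$ in it satisfies $|F(x)-F(x')|\le\sup|F|/8$ whenever $\|x-x'\|\le\vartheta$.

For large $K$, choose $p$ with $\vartheta/(2K)<2^{-p}\le\vartheta/K$, and put $b=\beta2^{-pr}$. A grid cell containing $z_p$ lies in $D$. It meets no other bump, since these are at distance at least $cp^{-2}$ from $z_p$ and $p\asymp\log K$. It also contains one of the points $z'=z_p\pm2^{-p}\mathbf e_1$.

Suppose that $\|m_{K,c}-m_*\|_\infty\le b/4$. Then $|m_{K,c}-\beta|\le2b$ on the cell, so $|m_{K,c}(z_p)-m_{K,c}(z')|\le b/4$. This contradicts $m_*(z_p)-m_*(z')=b$, and proves the bound for large $K$. By Assumption \ref{ass:basis}(i), the sieve for $K$ is contained in the sieve for $2K$. This extends the bound to the remaining values of $K$.
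\end{proof}

For the next two lemmas we record a covariance formula. For bounded functions $f_1,f_2$ on $D$, put $F_j=f_j\eta g1_D$. Separating diagonal and off-diagonal terms gives
\begin{equation}\label{eq:cov}
\E[\xi(f_1)\xi(f_2)]=\frac1n\int_Df_1f_2(\eta^2+\sigma_\varepsilon^2)g+\frac{n-1}{nA_n}\mathcal B(F_1,F_2),
\end{equation}
where
\[
\mathcal B(F_1,F_2)=\iint\sigma_e(x)F_1(z)F_2(z+x/\lambda_n)\,dz\,dx .
\]
The form $\mathcal B$ is symmetric and positive semidefinite on $L^2(\R^d)$, and $|\mathcal B(F_1,F_2)|\lesssim\|F_1\|_{L^2}\|F_2\|_{L^2}$.

\begin{lemma}\label{lem:var}
Suppose that Assumptions \ref{ass:design} and \ref{ass:noise}(i) hold, and fix $c_0>0$. Let $|f|\le1$, and let $f$ vanish outside a set of volume at most $u$, where $A_nu\ge n^{c_0}$. Then it is overwhelmingly likely that
\[
\big|\tau(f)-\{\E\xi(f)^2\}^{1/2}\big|\le3n^{-c_0/4}\sqrt{u/A_n}\qquad\text{and}\qquad\tau(f)\lesssim\sqrt{u/A_n}.
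\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the separable Hilbert space spanned in $L^2$ by the variables $e(x)$ and $\varepsilon_i$. For $z\in D$ put $h_i(z)=\eta(z)e(\lambda_nz)+\sigma_\varepsilon(z)\varepsilon_i\in\mathcal H$. Then
\[
\tau(f)=\sup_y\sum_{i=1}^nn^{-1}f(Z_i)\langle h_i(Z_i),y\rangle_{\mathcal H},
\]
where $y$ ranges over a countable dense subset of the unit ball. Each summand is bounded by $C/n$. The sum of their squares is at most $n^{-2}\|\Sigma\|$, where $\Sigma$ is the Gram matrix of the vectors $h_i(Z_i)$.

By the decay of $\sigma_e$, the absolute row sums of $\Sigma$ are at most $C$ times the largest number of sites $S_i$ in a unit lattice cube. There are $O(n)$ relevant cubes, and each count is binomial with mean $O(n/A_n)$. Hence $\E\|\Sigma\|\lesssim n/A_n+\log n\lesssim(n/A_n)\log n$.

Apply Lemma \ref{lem:quoted}(ii) to the independent variables $(i,Z_i)$, with $b=C/n$, $V=C\log n/(nA_n)$ and $x=n^{-c_0/4}\sqrt{u/A_n}$. Both $x/b$ and $x^2/V$ are at least $cn^{c_0/4}$. It is therefore overwhelmingly likely that $|\tau(f)-\E\tau(f)|\le x$. Since $\tau(f)\le C$ and $x\gtrsim1/n$, it follows that $\Var\tau(f)\le2x^2$. Thus $0\le\{\E\tau(f)^2\}^{1/2}-\E\tau(f)\le2x$. Finally, $\E\tau(f)^2=\E\xi(f)^2\lesssim u/A_n$ by \eqref{eq:cov}.
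\end{proof}

\begin{lemma}\label{lem:ext}
Suppose that Assumptions \ref{ass:design} and \ref{ass:noise} hold. Fix $c_0\in(0,1)$, and let $A_nu\ge n^{c_0}$. Let $\mathcal F$ be a family of at least $n^{c_0}$ functions on $D$, bounded by one, whose supports have volume at most $u/c_0$ and mutual distance at least $c_0u^{1/d}$. Suppose that each has constant sign and modulus at least $c_0$ on some cube in $D$ of volume $c_0u$. Then it is overwhelmingly likely that
\[
\min_{f\in\mathcal F}\xi(f)\le-c\sqrt{u\log n/A_n}.
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal F$ has exactly $n_0=\lceil n^{c_0}\rceil$ members. We first show that $\E\xi(f)^2\gtrsim u/A_n$ for $f\in\mathcal F$. Under the second alternative of Assumption \ref{ass:noise}(ii), the first term of \eqref{eq:cov} suffices. Under the first alternative, let $Q$ be the cube belonging to $f$, and let $F=f\eta g1_D$. We have
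\[
\|1_Q(\cdot+x/\lambda_n)-1_Q\|_{L^2}^2\lesssim u\min\{1,\|x\|(A_nu)^{-1/d}\}.
\]
By the Cauchy--Schwarz inequality and dominated convergence, $\mathcal B(F,1_Q)=(\int\sigma_e)\int_QF+o(u)$. Since $|\int_QF|\gtrsim u$,
\[
\mathcal B(F,F)\ge\mathcal B(F,1_Q)^2/\mathcal B(1_Q,1_Q)\gtrsim u ,
\]
as required. For distinct $f_1,f_2\in\mathcal F$, formula \eqref{eq:cov} gives
\[
|\E\xi(f_1)\xi(f_2)|\lesssim\frac u{A_n}\int_{\|x\|\ge c_0(A_nu)^{1/d}}|\sigma_e(x)|\,dx=o(u/A_n).
\]

The conditional covariance of $\xi(f_1)$ and $\xi(f_2)$ equals $\{\tau(f_1+f_2)^2-\tau(f_1-f_2)^2\}/4$. Apply Lemma \ref{lem:var}, with $2u/c_0$ in place of $u$, to all $f$ and all $f_1\pm f_2$. For any fixed $\gamma\in(0,3/4)$, it is overwhelmingly likely that all $\tau(f)$ are at least $c\sqrt{u/A_n}$ and all conditional correlations are at most $\gamma$. Here $c$ does not depend on $\gamma$.

Condition on such sites. Let $G_0,\dots,G_{n_0}$ be independent standard normal variables, and put $x=\sqrt{\log n_0}/4$. By Lemma \ref{lem:quoted}(iii), the conditional probability that $\max_f\{-\xi(f)/\tau(f)\}\le x$ is at most
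\begin{align*}
\Prob\Big(\sqrt\gamma\,G_0+\sqrt{1-\gamma}\max_{j\ge1}G_j\le x\Big)
&\le\Prob(\sqrt\gamma\,G_0\le-x)+\Prob(G_1\le4x)^{n_0}\\
&\le n_0^{-1/(32\gamma)}+\exp(-n_0^{1/3}).
\end{align*}
Since $\gamma$ can be arbitrarily small, the lemma follows.
\end{proof}

We end with the three published inequalities used above.

\begin{lemma}\label{lem:quoted}
\begin{itemize}
\item[(i)] \emph{(Tropp, 2012, Theorem 1.4.)} Let $\Theta_i$ be independent centred symmetric $p\times p$ matrices with $\|\Theta_i\|\le b$ and $\|\sum_i\E\Theta_i^2\|\le V$. Then, for $x>0$,
\[
\Prob\Big(\Big\|\sum_i\Theta_i\Big\|\ge x\Big)\le2p\exp\{-x^2/(2V+2bx/3)\}.
\]
\item[(ii)] \emph{(Talagrand, 1996, Theorem 1.4.)} Let $\zeta_i$ be independent, and let $\mathcal G$ be a countable class of measurable functions bounded in modulus by $b$. Put $T=\sup_{F\in\mathcal G}\sum_iF(\zeta_i)$, and let $V\ge\E\sup_{F\in\mathcal G}\sum_iF(\zeta_i)^2$. Then, with universal constants and for $x>0$,
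\[
\Prob(|T-\E T|\ge x)\le C\exp(-c\min\{x/b,\,x^2/V\}).
\]
\item[(iii)] \emph{(Slepian, 1962.)} Let $G$ and $G'$ be centred Gaussian vectors with unit variances and $\E G_iG_j\le\E G_i'G_j'$ for all $i,j$. Then $\Prob(\max_iG_i\le x)\le\Prob(\max_iG_i'\le x)$ for all $x$.
\end{itemize}
\end{lemma}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bambah, R. P. and Chowla, S. (1947). On numbers which can be expressed as a sum of two squares. \emph{Proc. Nat. Inst. Sci. India} 13, 101--103.
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186, 345--366.
\item Burman, E., Hansbo, P., Larson, M. G. and Larsson, K. (2022). Extension operators for trimmed spline spaces. arXiv:2205.06543.
\item Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} 188, 447--465.
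\item Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.} 1, 54--81.
\item Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.
\item Davydov, O., Prasiswa, J. and Reif, U. (2014). Two-stage approximation methods with extended B-splines. \emph{Math. Comp.} 83, 809--833.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
\item de Prenter, F., Verhoosel, C., van Brummelen, H., Larson, M. and Badia, S. (2022). Stability and conditioning of immersed finite element methods: analysis and remedies. arXiv:2208.08538.
\item Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
\item H\"ollig, K., Reif, U. and Wipper, J. (2001). Weighted extended B-spline approximation of Dirichlet problems. \emph{SIAM J. Numer. Anal.} 39, 442--462.
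\item Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} 31, 1600--1635.
\item Kurisu, D. and Matsuda, Y. (2024). Series ridge regression for spatial data on $\R^d$. arXiv:2402.02773.
\item Lahiri, S. N. (2003). Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. \emph{Sankhy\=a} 65, 356--388.
\item Meyer, Y. (1991). Ondelettes sur l'intervalle. \emph{Rev. Mat. Iberoam.} 7, 115--133.
\item M\"o{\ss}ner, B. and Reif, U. (2008). Stability of tensor product B-splines on domains. \emph{J. Approx. Theory} 154, 1--19.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell Syst. Tech. J.} 41, 463--501.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\item \emph{Sup-norm convergence rates of nonparametric least squares estimators via local perturbations} (2026). arXiv:2612.09358.
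\item Talagrand, M. (1996). New concentration inequalities in product spaces. \emph{Invent. Math.} 126, 505--563.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\end{list}}

\end{document}
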